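# Nonparametric Cointegrating Regression on Lags of Semi-Long Memory Regressors: Sharp Thresholds under Endogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric cointegrating regression on current and lagged values of endogenous regressors. The regressors are partial sums of tempered fractional noises with a common tempering parameter $\lambda$ and common shocks. The shocks satisfy a mild smoothness condition and are normally attracted to a symmetric $\alpha$-stable law, $1<\alpha\le2$. The errors may depend nonlinearly on the same shocks, with summable dependence coefficients.

For one regressor with memory parameter $d$ and $q$ lags, under semi-long memory and a growth condition on the effective sample size, there are two sharp thresholds. The Nadaraya–Watson estimator is uniformly consistent over these error classes if and only if $d\ge q-1/\alpha$. Some estimator, allowed to use the law of the shocks and regressors, is uniformly consistent if and only if $d>q-1$. With two or more lags, both semi-long memory conditions, $\lambda\to0$ and $N\lambda\to\infty$, are necessary.

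The proofs rest on a local time limit theorem that holds in any dimension. When $d\ge q-1/\alpha$, the errors are linear with finite variance, and the bandwidth is suitably restricted, we also obtain confidence intervals and specification tests.

## 1 Introduction

Economic responses are seldom instantaneous. Emissions, for example, may depend on the recent path of income as well as on its level. This suggests the dynamic cointegrating regression

$$y_k=f(x_k,x_{k-1},\dots,x_{k-q})+u_k,\qquad k=1,\dots,N,\tag{1}$$

where $x_k$ is nonstationary, $f$ is unknown, and the stationary error $u_k$ is correlated with the regressor.

For $q=0$, Wang and Phillips (2009) showed that kernel regression needs no instrument. Wang and Phillips (2016) allowed long memory shocks and gave a specification test. Mosaferi and Kaiser (2021) used tempered shocks, for which $d$ may be any positive number and the limits involve Brownian local time; see also Mosaferi, Kaiser and Nordman (2024). Mosaferi and Kaiser closed by asking for a theory with several endogenous semi-long memory regressors, heavy tails, and a test whose limit is the local time of a stable motion.

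Such a theory faces two obstacles. Regressors with independent trends rarely return to a bounded set. Regressors with one common trend do return (Myklebust, Karlsen and Tjøstheim, 2012), but they have stationary linear combinations, such as $x_k-x_{k-1}$, which can be confounded with the error.

The closest work concerns kernel regression on a single variable. Kasparis and Phillips (2012) and Wang, Phillips and Kasparis (2021) found its limit when the lag is misspecified or the true regressor is latent. Scalar limit theory is given by Jeganathan (2004), Duffy (2016) and Duffy and Kasparis (2021), and invariance principles under tempering by Sabzikar and Surgailis (2018). For stationary series, a difference in memory identifies linear relations (Robinson, 1994) and certain polynomial ones (Avarucci and Marinucci, 2007). We know of no result that determines when the unrestricted function in (1) can be estimated under endogeneity.

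### 1.1 Our contributions

First, we prove a local time limit theorem for any number of tempered fractional regressors and lags driven by one sequence of shocks. It permits stationary weights that depend on those shocks.

Second, we find the exact limit of the kernel estimator and determine when any estimator can succeed. For model (1), under Assumptions 2.1 and 2.3 below and for errors with summable dependence, the result is as follows.

| Memory parameter | Nadaraya–Watson estimator uniformly consistent | Some estimator uniformly consistent |
|---|---|---|
| $d\ge q-1/\alpha$ | yes | yes |
| $q-1<d<q-1/\alpha$ | no | yes |
| $d\le q-1$ | no | no |

Each additional unit of memory thus makes one more lag estimable. For $q\ge2$ we also show that estimation is impossible outside the semi-long memory regime.

Third, in the top row and for linear errors with finite variance, we derive confidence intervals and the limit of the multivariate specification statistic.

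### 1.2 Organization of the paper

Section 2 describes the model and Section 3 states the local time theorem. Sections 4 and 5 treat estimation and testing. Section 6 lists what remains open. All proofs are in the Appendix.

The letters $C,c$ denote positive constants that do not depend on $N$ or $\lambda$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_s$ for the $L^s$ or $\ell^s$ norm. The symbols $\to_P$ and $\to_D$ denote convergence in probability and in distribution.

## 2 The regressor process

**Assumption 2.1.** The vectors $\eta_k=(\zeta_k,\epsilon_k)$, $k\in\mathbb Z$, are i.i.d. and integrable, and $\zeta_k$ is scalar. For some $\alpha\in(1,2]$ and $\tau_0>0$, the characteristic function $\varphi$ of $\zeta_0$ satisfies

$$\log\varphi(t)\sim-|t|^\alpha/\alpha\quad(t\to0),\qquad \varphi(t)=O(|t|^{-\tau_0})\quad(|t|\to\infty).$$

The dependence between $\zeta_k$ and $\epsilon_k$ is arbitrary. For $\alpha=2$, the first condition says that $\zeta_0$ has mean zero and variance one.

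For real $d$, let $b_d(j)$ be the coefficient of $x^j$ in $(1-x)^{-d}$. Given $d_1,\dots,d_r>0$ and $\lambda=\lambda_N\in(0,1]$, define

$$x^{(a)}_0=0,\qquad x^{(a)}_k-x^{(a)}_{k-1}=\sum_{j\ge0}e^{-\lambda j}b_{d_a}(j)\zeta_{k-j},\qquad a=1,\dots,r.$$

The increments are ARTFIMA$(0,d_a,\lambda,0)$ processes. Series $a$ enters the regression with $q_a\ge0$ lags. After a fixed invertible linear change from lags to differences, the model is

$$y_k=f(z_k)+u_k,\qquad z_k=\big(\Delta^\ell x_k^{(a)}:1\le a\le r,\ 0\le\ell\le q_a\big)\in\mathbb R^p.\tag{2}$$

We observe $(z_k,y_k)$ for $1\le k\le N$. Coordinates with $\ell=0$ are called *levels*, and the first coordinate is the level $x_k^{(1)}$. To the coordinate $i=(a,\ell)$ we attach the exponents

$$\beta_i=d_a-\ell,\qquad H_i=\beta_i+1/\alpha,$$

and we put $\bar H=\sum_i\max(H_i,0)$.

**Assumption 2.2.** The $\beta_i$ are distinct, and none is a negative integer.

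For $r=1$ this excludes only integer values $d\le q-1$, which are covered by Theorem 4.2(ii).

Define

$$s_i(m)=\Big(\sum_{1\le j\le m\wedge\lambda^{-1}}j^{\alpha\beta_i}\Big)^{1/\alpha},\qquad v_m=(1\vee m\lambda)^{-1/\alpha}\prod_{i=1}^ps_i(m)^{-1},\qquad n_N=Nv_N.$$

The number $n_N$ is the effective sample size.

**Assumption 2.3.** $\lambda\to0$, $N\lambda\to\infty$ and $n_N\to\infty$. In the exceptional case $\bar H=1$, also $n_N/\log^2(1/\lambda)\to\infty$.

For example, if $r=1$, $\alpha=2$, $d>q-1/2$ and $N\lambda\ge1$, then $n_N\asymp\sqrt N\lambda^{(q+1)d-q^2/2}$. With $d=1$, one lag and $\lambda=N^{-1/5}$, this is $N^{1/5}$.

The impulse response $A(j)\in\mathbb R^p$ of $z_k$ is given by

$$\sum_{j\ge0}A_i(j)x^j=(1-x)^{\ell-1}(1-e^{-\lambda}x)^{-d_a}.$$

Its limit $\kappa$ as $j\to\infty$ has $\kappa_i=(1-e^{-\lambda})^{-d_a}$ for levels and $\kappa_i=0$ otherwise. We use the following norm and its dual:

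$$|t|_m=\sum_is_i(m)|t_i|+m^{1/\alpha}|t'\kappa|\,1\{m\lambda\ge1\},\qquad |x|_m^*=\sup_{|t|_m\le1}|t'x|.$$

Call a coordinate *tight* if $H_i<0$, and let $z^\dagger$ collect the tight coordinates of $z$. As $\lambda\to0$, the vector $z_0^\dagger$ converges to

$$V=\sum_{j\ge0}A^\dagger(j)\zeta_{-j},\qquad A^\dagger(j)=\big(b_{\beta_i+1}(j):H_i<0\big).$$

The scales $s_i(N)$ of all other coordinates diverge.

Finally, let $\psi=(\psi_j)_{j\ge0}$ be nonnegative and summable. The class $\mathcal U(\psi)$ consists of all mean zero errors $u_k=U(\eta_k,\eta_{k-1},\dots)$ for which

$$D_j:=\mathbb E(u_0\mid\eta_0,\dots,\eta_{-j})-\mathbb E(u_0\mid\eta_0,\dots,\eta_{1-j})\quad\text{satisfies}\quad|D_j|\le\psi_j(1+\|\eta_{-j}\|).\tag{3}$$

These classes contain the linear errors of Mosaferi and Kaiser (2021). They also contain every centered $U$ with summable Lipschitz coefficients. The variance of $u_k$ may be infinite.

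## 3 Initial results

Let $\Lambda$ be the Lévy process with $\mathbb Ee^{it\Lambda(1)}=e^{-|t|^\alpha/\alpha}$, which is standard Brownian motion when $\alpha=2$. It has a jointly continuous local time $L(t,x)$ (Boylan, 1964), and $L(1,0)>0$ a.s.

For an integrable function $\xi$ of $(\eta_0,\eta_{-1},\dots)$, let $\mu_\xi$ be the density of the signed measure $\mathbb E(\xi;V\in\cdot)$. In particular, $\mu_1$ is the density of $V$. If no coordinate is tight, put $\mu_\xi=\mathbb E\xi$.

**Theorem 3.1.** Let Assumptions 2.1–2.3 hold. There are random variables

$$\mathcal L_N\to_D\mathcal L:=\Upsilon L(1,0),$$

where $\Upsilon>0$ is independent of $\Lambda$ and is constant when $r=1$, with the following property.

Let the functions $g_N$ be supported in a fixed compact set, with $\|g_N\|_1=O(1)$ and $\|g_N\|_\infty=o(n_N)$. Let $w_k$ be a fixed bounded function of finitely many of $\eta_k,\eta_{k-1},\dots$, and let $\xi_k$ be either $w_k$ or $w_ku_k$. Then the densities $\mu_{\xi_0}$ are uniformly bounded and equicontinuous over $u\in\mathcal U(\psi)$, and

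$$\sup_{u\in\mathcal U(\psi)}\mathbb E\Big|\frac1{n_N}\sum_{k=1}^Ng_N(z_k)\xi_k-\mathcal L_N\int g_N(z)\mu_{\xi_0}(z^\dagger)\,dz\Big|\to0.\tag{4}$$

The local time is one-dimensional whatever the value of $p$. The errors interact with the regressors only through the tight coordinates. When $r\ge2$, the factor $\Upsilon$ reflects the initial values of the cointegrating residuals.

## 4 Nonparametric regression function estimation

Fix $M>0$ and $\gamma\in(0,1]$. Let $\mathcal H$ be the class of functions with $|f(z)-f(z')|\le M\|z-z'\|^\gamma$ whenever $\|z-z'\|\le1$. Let $K$ be a continuous probability density supported in the unit ball, with $K(0)>0$. The Nadaraya–Watson estimator is

$$\hat f(z)=\frac{\sum_ky_kK_k(z)}{\sum_kK_k(z)},\qquad K_k(z)=K\Big(\frac{z_k-z}h\Big).$$

**Theorem 4.1.** Let Assumptions 2.1–2.3 hold, and suppose $h\to0$ and $n_Nh^p\to\infty$. At every $z$ with $\mu_1(z^\dagger)>0$,

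$$\hat f(z)-f(z)-\mathbb E(u_0\mid V=z^\dagger)\to_P0$$

uniformly over $\mathcal H\times\mathcal U(\psi)$, where the conditional expectation means $\mu_{u_0}(z^\dagger)/\mu_1(z^\dagger)$. The estimator is consistent at every point for all such errors if and only if $d_a\ge q_a-1/\alpha$ for all $a$.

**Remark 4.1.** The bias cancels between points with the same tight coordinates. For $r=1$, kernel regression therefore estimates the effect of adding to the regressor path any polynomial in time of degree at most $d+1/\alpha$, even when it does not estimate $f$.

We call $f$ *estimable* if, for every $z$ and every summable $\psi$, there are estimators $\tilde f_N(z)$ such that

$$\sup_{f\in\mathcal H,\ u\in\mathcal U(\psi)}P\big(|\tilde f_N(z)-f(z)|>\delta\big)\to0\qquad\text{for all }\delta>0.$$

The estimators may depend on $\psi$, $\lambda$, the $d_a$ and the law of $\eta_0$.

**Theorem 4.2.** Let Assumption 2.1 hold, let the $\beta_i$ be distinct, and let some $q_a\ge1$.

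(i) If $d_a>q_a-1$ for all $a$ and Assumption 2.3 holds, then $f$ is estimable.

(ii) The function $f$ is not estimable in any of the following cases:

- $d_a\le q_a-1$ for some $a$;
- $\lambda\not\to0$;
- $\bar H>1$ and $n_N\not\to\infty$.

(iii) Suppose that $r\ge2$ or that some $q_a\ge2$. Then $f$ is estimable if and only if $d_a>q_a-1$ for all $a$, $\lambda\to0$ and $n_N\to\infty$. These conditions imply $N\lambda\to\infty$.

Between the two thresholds we use a weighted kernel estimator. Its weights favor dates at which distant shocks have moved the tight coordinates to $z^\dagger$. Since $A^\dagger$ is not summable, a slight tilt of distant shocks is enough, and it hardly affects the error.

Choose a bounded Lipschitz function $\varsigma$ with $\mathbb E\varsigma(\zeta_0)=0$ and $\mathbb E\zeta_0\varsigma(\zeta_0)=1$, such as an affine transform of $\tanh$. For large $m$ and $m\le j<2m$, put

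$$c_m(j)=\Big(\sum_{l=m}^{2m-1}A^\dagger(l)A^\dagger(l)'\Big)^{-1}A^\dagger(j),\qquad\tau_{k,j}=\Big[c_m(j)'\Big(z^\dagger-\sum_{l<m}A^\dagger(l)\zeta_{k-l}\Big)\Big],$$

where the square brackets denote clipping at $\pm1/\|\varsigma\|_\infty$. The weight is the Riesz product

$$w_k=\prod_{j=m}^{2m-1}\{1+\tau_{k,j}\,\varsigma(\zeta_{k-j})\}.\tag{5}$$

Fix a tight coordinate $i$. Let $\hat w_k$ be (5) computed from $\hat\zeta_k=\sum_{0\le l<k}b_{-\beta_i-1}(l)z_{k-l,i}$ in place of $\zeta_k$. The estimator in Theorem 4.2(i) is

$$\tilde f(z)=\frac{\sum_ky_k\hat w_kK_k(z)}{\sum_k\hat w_kK_k(z)},\tag{6}$$

with suitably slow sequences $h\to0$ and $m\to\infty$.

**Remark 4.2.** The common trend cannot in general be dropped. Suppose two regressors are driven by independent shock sequences satisfying Assumption 2.1, and $\lambda\to0$. Then $f$ is not estimable unless $\alpha=2$ and $\lambda^{d_1+d_2}\log N\to\infty$. This excludes every polynomial tempering rate.

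For inference we take linear errors.

**Assumption 4.1.** No coordinate is tight. The errors are $u_k=\sum_{j\ge0}\boldsymbol\psi_j'\epsilon_{k-j}$, where $\mathbb E\epsilon_0=0$, $\mathbb E\|\epsilon_0\|^2<\infty$, the numbers $\psi_j=\|\boldsymbol\psi_j\|$ are summable, and $\sigma^2=\mathbb Eu_0^2>0$.

When $\alpha=2$, the vector $\epsilon_k$ may include $\zeta_k$. The remaining endogeneity is measured by

$$\rho_m=\sum_{j<m}\psi_j\big(1\wedge|A(j)|_m^*\big)^{\alpha/2}+\sum_{j\ge m}\psi_j,\qquad B_N=1+\sum_{m=2^l\le N}(mv_m)^{1/2}\rho_m.$$

**Theorem 4.3.** Let Assumptions 2.1–2.3 and 4.1 hold. Then $B_N^2=o(n_N)$, so there are bandwidths with

$$n_Nh^p\to\infty,\qquad h^pB_N^2\to0.\tag{7}$$

If (7) holds, $f\in\mathcal H$ and $n_Nh^{p+2\gamma}\to0$, then

$$\Big\{\frac{\sum_kK_k(z)}{\hat\sigma^2\int K^2}\Big\}^{1/2}\{\hat f(z)-f(z)\}\to_DN(0,1),\qquad\hat\sigma^2=\frac{\sum_kK_k(z)\{y_k-\hat f(z)\}^2}{\sum_kK_k(z)}.$$

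**Remark 4.3.** Let $\alpha=2$ and $\sum_jj^{1/4}\psi_j<\infty$. For $p=1$ we have $B_N=O(1)$, so (7) reduces to the conditions $h\to0$ and $\sqrt N\lambda^dh\to\infty$ of Mosaferi and Kaiser (2021). For $p\ge2$ and $H_*=\min_iH_i>0$, the second condition in (7) holds if $h\to0$ and $n_Nh^p\lambda^{\min(2H_*,1/2)}\to0$.

## 5 Specification test for the regression function

Consider $H_0:f=f_{\theta_0}$ for some $\theta_0$ in a compact set $\Theta$. Assume that $f_\theta(z)$ is jointly continuous, and Lipschitz in $\theta$ locally uniformly in $z$. Given an estimator $\hat\theta\in\Theta$, put $\hat u_k=y_k-f_{\hat\theta}(z_k)$. For a bounded weight $\pi\ge0$ with compact support and distinct points $z^1,\dots,z^G$, define

$$T_N=\int\Big\{\sum_kK_k(z)\hat u_k\Big\}^2\pi(z)\,dz,\qquad T_N^\circ=\sum_{l=1}^G\frac{\{\sum_kK_k(z^l)\hat u_k\}^2}{\sum_kK_k(z^l)^2\hat u_k^2}.$$

The first is the multivariate form of the statistic of Wang and Phillips (2016).

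**Theorem 5.1.** Let Assumptions 2.1–2.3 and 4.1 and condition (7) hold.

(i) Under $H_0$, if $\hat\theta-\theta_0=o_P\{(n_Nh^p)^{-1/2}\}$, then

$$\frac{T_N}{n_Nh^p}\to_D\sigma^2\Big(\int K^2\Big)\Big(\int\pi\Big)\Upsilon L(1,0),\qquad T_N^\circ\to_D\chi_G^2.$$

(ii) If $f$ is continuous and $\inf_\theta\int|f-f_\theta|\pi>0$, then $T_N/(n_Nh^p)\to_P\infty$ for every choice of $\hat\theta$.

**Remark 5.1.** For one regressor with any admissible number of lags, the first limit is a constant multiple of stable local time. For several regressors it has the additional random factor $\Upsilon$. The statistic $T_N^\circ$ and its limit involve none of $d_a$, $\lambda$, $\alpha$ or $\Upsilon$.

**Remark 5.2.** The condition on $\hat\theta$ can be met when $f_\theta$ is linear in $\theta$, with components that are linearly independent on some ball. By Theorem 3.1 and Proposition A.1, least squares on the observations in that ball has error $O_P(B_Nn_N^{-1/2})$. This is small enough by (7).

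## 6 Discussion and future work

In static regression, tempering simplifies the limit theory. With two or more lags it is necessary for estimation. The condition $\lambda\to0$ preserves the memory that separates the differences of the regressor from the error, while $N\lambda\to\infty$ is needed for the regressor to return.

Several questions remain. We have given no convergence rate for (6), and we do not claim that (7) is sharp. The threshold $q-1$ refers to all summable $\psi$, so faster decay of the error dependence may allow more lags. Rates uniform in $z$, data-dependent bandwidths and errors without a mean, also mentioned by Mosaferi and Kaiser (2021), are not treated here. Since $n_N$ falls quickly as lags are added, finite sample behavior also needs study.

## Appendix A: Technical Details and Proofs

### A.1 Preliminaries and Lemmas

Write $n=n_N$, $\varrho=e^{-\lambda}$, $\mathcal F_k=\sigma(\eta_s:s\le k)$ and $\mathbb E_k=\mathbb E(\cdot\mid\mathcal F_k)$. For $1\le m\le k$, the vector $z_k-\sum_{j<m}A(j)\zeta_{k-j}$ is $\mathcal F_{k-m}$-measurable.

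Since $|1-\varphi(t)|\le C|t|^\alpha$, we have

$$\mathbb E\Big|\sum_jc_j\zeta_j\Big|\le C\|c\|_\alpha,\qquad\mathbb E(1\wedge x^2\zeta_0^2)\le C|x|^\alpha.\tag{A.1}$$

These follow from $|y|=c\int_0^\infty(1-\cos ty)t^{-2}dt$ and $1\wedge y^2\le C\int_0^1(1-\cos ty)\,dt$.

The law of $\zeta_0$ has no atoms, and $A_1(0)=1$. Therefore

$$P(\|z_k-z\|\le h\mid\mathcal F_{k-1})\le Q(h):=\sup_xP(|\zeta_0-x|\le h)\to0\qquad(h\to0).\tag{A.2}$$

**Lemma A.1.**

(a) For differences, $|A_i(j)|\le C(1+j)^{\beta_i}e^{-\lambda j/2}$. For levels, $0\le A_i(j)\le C(1+j)^{\beta_i}$ and $0\le\kappa_i-A_i(j)\le C\lambda^{-\beta_i}e^{-\lambda j/2}$.

(b) For fixed $j$, $A_i(j)\to b_{\beta_i+1}(j)$ as $\lambda\to0$.

(c) There are entire functions $F_i$ with $F_i(0)=1/\Gamma(\beta_i+1)$ such that $A_i(j)=j^{\beta_i}\{F_i(\lambda j)+o(1)\}$ as $j\to\infty$ with $\lambda j$ bounded.

*Proof.* For a level, $A_i(j)=\sum_{l\le j}\varrho^lb_{d_a}(l)$, and we take $F_i(t)=\int_0^1x^{d_a-1}e^{-tx}dx/\Gamma(d_a)$. For $\ell\ge1$, expanding powers of $\varrho(1-x)=(1-\varrho x)+(\varrho-1)$ gives

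$$A_i(j)=\varrho^{j-\ell+1}\sum_{l=0}^{\ell-1}\binom{\ell-1}l(\varrho-1)^lb_{\beta_i+1+l}(j).$$

Here we take $F_i(t)=e^{-t}\sum_l\binom{\ell-1}l(-t)^l/\Gamma(\beta_i+1+l)$. All the claims follow from $b_d(j)=j^{d-1}\{1/\Gamma(d)+o(1)\}$. ∎

**Lemma A.2.** Let Assumption 2.2 hold, and fix integers $R\ge1$ and $J\ge0$. There are $c$ and $m_0$ such that, for $m\wedge\lambda^{-1}\ge m_0$ and every residue class $\mathcal C$ modulo $R$,

$$\Big(\sum_{j\in\mathcal C,\ J\le j<m}|t'A(j)|^\alpha\Big)^{1/\alpha}\ge c|t|_m\qquad(t\in\mathbb R^p).\tag{A.3}$$

*Proof.* Put $\bar m=m\wedge\lambda^{-1}$. We first show that the terms with $j<\bar m$ give the lower bound $c\sum_is_i(m)|t_i|$. Otherwise there is a sequence along which $\bar m\to\infty$, $\lambda\bar m\to\theta\in[0,1]$ and $(s_i(m)t_i)_i\to t^*\ne0$, while the sum of these terms tends to zero.

On $\bar m/2\le j<\bar m$, a coordinate with $H_i\le0$ contributes $O(\bar m^{H_i}/s_i(m))=o(1)$ to the norm. By Lemma A.1(c) and Riemann sums, there are $c_i>0$ with

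$$\sum_{H_i>0}c_it_i^*x^{\beta_i}F_i(\theta x)=0\qquad(1/2<x<1).$$

The functions $x^{\beta_i}F_i(\theta x)$ are analytic on $(0,\infty)$ and have distinct orders at zero. Hence $t_i^*=0$ whenever $H_i>0$.

Next fix $j\in\mathcal C$ with $j\ge J$. Lemma A.1(b) gives $\sum_{H_i<0}c_it_i^*b_{\beta_i+1}(j)=0$, with $c_i>0$ not depending on $j$. These sequences have distinct orders as $j\to\infty$, so $t_i^*=0$ whenever $H_i<0$.

Each $A_i/s_i(m)$ is bounded in $\ell^\alpha$ on $j<\bar m$, so the coordinates treated so far are negligible. At most one coordinate remains, and it has $H_i=0$. By Lemma A.1(c), its normalized norm over $j\in\mathcal C$, $J\le j\le\bar m^{1/2}$, is bounded below. Thus $t^*=0$, a contradiction.

It remains to bound $m^{1/\alpha}|t'\kappa|$ when $m\lambda\ge1$. In that case $\lambda^{-H_i}\le Cs_i(m)$ for all $i$, which settles $m\lambda\le2$. For $j\ge1/\lambda$ we have $|A_i(j)-\kappa_i|\le C\lambda^{-\beta_i}e^{-\lambda j/4}$. If $m\lambda>2$, the triangle inequality over $j\in\mathcal C\cap[1/\lambda,m)$ therefore bounds $cm^{1/\alpha}|t'\kappa|$ by the left side of (A.3) plus $C\sum_is_i(m)|t_i|$. ∎

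**Lemma A.3.** Let Assumptions 2.1 and 2.2 hold. Fix $J\ge0$ and a residue class $\mathcal C$ modulo 3. If $m\wedge\lambda^{-1}$ is large enough, the characteristic function of

$$\Sigma^{\mathcal C}_{k,m}=\sum_{j\in\mathcal C,\ J\le j<m}A(j)\zeta_{k-j}$$

is bounded by $C(1+|t|_m)^{-p-2}$. Its density $\nu$ satisfies

$$\|\nu\|_\infty+\|\nu\|_2^2\le Cv_m,\qquad\|\nu(\cdot+x)-\nu\|_2\le Cv_m^{1/2}(1\wedge|x|_m^*).$$

The vector $\sum_{j\in\mathcal C,\,j\ge J}A^\dagger(j)\zeta_{-j}$ also has an integrable characteristic function.

*Proof.* Assumption 2.1 gives $|\varphi(t)|\le(1+|t|^\alpha)^{-c_1}$ for some $c_1>0$. Since $\prod(1+x_j)\ge1+\sum x_j$ for $x_j\ge0$, Lemma A.2 bounds the product of $|\varphi(t'A(j))|$ over any residue class by $C(1+|t|_m)^{-\alpha c_1}$. Split $\mathcal C$ into more than $(p+2)/(\alpha c_1)$ finer classes and multiply.

The unit ball of $|\cdot|_m$ has volume at most $Cv_m$. When $m\lambda\ge1$, this follows by bounding the range of $t_1$ with the constraint $|t'\kappa|\le m^{-1/\alpha}$. Fourier inversion and Plancherel's identity now give the bounds on $\nu$.

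The last claim follows in the same way, because the coordinates of $A^\dagger$ are linearly independent on the tail of every residue class. ∎

From now on we take $J=0$ in Lemma A.3 unless stated otherwise, and $m_0$ is a sufficiently large power of two. Let $\chi\ge0$ be a function of a single $\eta_s$. Integrating over a class that does not contain $k-s$ gives, for $m_0\le m\le k$ and small $\lambda$,

$$\mathbb E_{k-m}|g(z_k)|\le Cv_m\|g\|_1,\qquad\mathbb E\{|g(z_k)|\chi\}\le Cv_k\|g\|_1\mathbb E\chi.\tag{A.4}$$

Splitting a linear form into its three residue classes and using (A.1) gives, in the same way,

$$\mathbb E\Big\{|g(z_k)|\,\Big|\sum_sc_s\zeta_s\Big|\Big\}\le Cv_k\|g\|_1\|c\|_\alpha.\tag{A.5}$$

**Lemma A.4.** Under Assumption 2.3, $\sum_{m\le\delta N}v_m\le C\delta^{1-1/\alpha}n+o(n)$ for $0<\delta\le1$. If $\bar H>1$, then $\sum_{m\le N}v_m\le C(1+n)$ for every $\lambda\in(0,1]$.

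*Proof.* For $1/\lambda\le m\le N$ we have $v_m=v_N(N/m)^{1/\alpha}$. The sum over $m\le1/\lambda$ is $O(1)$ if $\bar H>1$ and $O(\log(1/\lambda))$ if $\bar H=1$. If $\bar H<1$, it is $O\{n(N\lambda)^{1/\alpha-1}\}$. ∎

Under Assumptions 2.1–2.3, successive conditioning with (A.4) now gives

$$\sup_z\mathbb E\Big(\sum_{k\le N}1\{\|z_k-z\|\le h\}\Big)^2\le C(nh^p)^2\qquad\text{when }nh^p\ge1.\tag{A.6}$$

### A.2 Proofs of Theorems

**Proof of Theorem 3.1.** In Steps 1–3, $\xi_k$ is a function of $\eta_k,\dots,\eta_{k-J+1}$ with $|\xi_k|\le1$. For fixed $J$, all estimates are uniform over such functions.

*Step 1: conditioning on the distant past.* Put $Y_k=g_N(z_k)\xi_k$ and $m=\lfloor\delta N\rfloor$, where $0<\delta<1$. The variables $Y_k-\mathbb E_{k-m}Y_k$, $k>m$, are orthogonal when their indices differ by at least $m$. By (A.4), the covariance of those with indices $k$ and $k+l$ is at most $Cv_kv_l$ in modulus when $m_0\le l<m$. It is at most $Cv_k(1+\|g_N\|_\infty)$ when $l<m_0$.

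Also $\sum_{k\le m}\mathbb E|Y_k|\le m_0\|g_N\|_\infty+C\sum_{k\le m}v_k$. Lemma A.4 therefore gives

$$\limsup_N\frac1n\mathbb E\Big|\sum_{k\le N}Y_k-\sum_{m<k\le N}\mathbb E_{k-m}Y_k\Big|\le C\delta^{(1-1/\alpha)/2}.\tag{A.7}$$

*Step 2: a weighted local limit theorem.* Let $\Pi_N$ be the linear map that sends $x\in\mathbb R^p$ to the following three blocks. Empty blocks are omitted.

1. The trend coordinate $x_1/(\kappa_1N^{1/\alpha})$.
2. The residuals $\lambda^{1/\alpha}(x_i/\kappa_i-x_1/\kappa_1)$ for the other levels, together with $x_i/s_i(N)$ for the differences with $H_i\ge0$.
3. The tight coordinates $x^\dagger$.

Directly from the definitions, $|\det\Pi_N|/v_N\to c_0\in(0,\infty)$ and $|\Pi_N't|_m\ge c_\delta\|t\|$.

Fix $t=(t_1,t_2,t_3)$, partitioned by blocks. For $j<m$, write $t'\Pi_NA(j)=a_1(j)+a_2(j)+a_3(j)$ accordingly. Lemma A.1 gives these facts.

- The sequence $a_3$ converges in $\ell^\alpha$ to $t_3'A^\dagger$. The sequences $a_1$ and $a_2$ tend to zero uniformly.
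- We have $\|a_1\|_\alpha^\alpha\to\delta|t_1|^\alpha$. The indices $j\le R/\lambda$ contribute $O\{R/(N\lambda)\}$ to this sum.
- The norm of $a_2$ on $j>R/\lambda$ tends to zero as $R\to\infty$, uniformly in $N$.
- The sum $\|a_2\|_\alpha^\alpha$ has a limit $\Psi(t_2)$. Coordinates with $H_i>0$ give a Riemann sum on the scale $1/\lambda$. A coordinate with $H_i=0$ contributes additively, because asymptotically its mass lies on $j\le c/\lambda$ for every $c>0$.

The three sequences thus have asymptotically disjoint supports in $\ell^\alpha$. By Assumption 2.1,

$$\mathbb E\Big[\xi_0\exp\Big\{it'\Pi_N\sum_{j<m}A(j)\zeta_{-j}\Big\}\Big]-e^{-\delta|t_1|^\alpha/\alpha}\,e^{-\Psi(t_2)/\alpha}\,\mathbb E(\xi_0e^{it_3'V})\to0.$$

Lemma A.3, applied to the lags $j\ge J$, bounds the first term by $C_{\delta,J}(1+\|t\|)^{-p-2}$. Its limit obeys the same bound.

The function $e^{-\Psi/\alpha}$ is therefore the characteristic function of a symmetric stable vector with a bounded continuous density $\nu_*$. This density is positive near zero. It is then positive everywhere, because it is also the density of $l^{-1/\alpha}$ times the sum of $l$ independent copies, and $\alpha>1$.

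Let $\nu_\delta$ be the density of $\Lambda(\delta)$. By Fourier inversion, the signed measure $\mathbb E\{\xi_0;\Pi_N\sum_{j<m}A(j)\zeta_{-j}\in\cdot\}$ has density

$$\nu_\delta(x_1)\,\nu_*(x_2)\,\mu_{\xi_0}(x_3)+o(1),\tag{A.8}$$

uniformly in the three blocks $(x_1,x_2,x_3)$. The $\mu_{\xi_0}$ are uniformly bounded and equicontinuous by the last claim of Lemma A.3.

*Step 3: summation.* Let $S_k=\zeta_1+\dots+\zeta_k$. Each level has the Beveridge–Nelson representation

$$z_{k,i}=\kappa_iS_k+W_{k,i}-W_{0,i},\qquad W_{k,i}=\sum_{j\ge0}\{A_i(j)-\kappa_i\}\zeta_{k-j}.$$

Let $\omega_N$ be the vector in the second block with residual entries $\lambda^{1/\alpha}(W_{0,i}/\kappa_i-W_{0,1}/\kappa_1)$ and all other entries zero. It is $\mathcal F_0$-measurable, converges in distribution as in Step 2, and vanishes when $r=1$.

By (A.1), Lemma A.1(a) and $m\lambda\to\infty$,

$$\Pi_N\Big\{z_k-\sum_{j<m}A(j)\zeta_{k-j}\Big\}=(N^{-1/\alpha}S_{k-m},-\omega_N,0)+o(1)$$

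in $L^1$, uniformly in $m<k\le N$. Also $\Pi_Nz\to(0,0,z^\dagger)$ locally uniformly. Inserting these facts in (A.8) gives

$$\frac1n\sum_{m<k\le N}\mathbb E_{k-m}Y_k=\Upsilon_NL_{N,\delta}\int g_N(z)\mu_{\xi_0}(z^\dagger)\,dz+o(1)\quad\text{in }L^1,\tag{A.9}$$

where

$$\Upsilon_N=c_0\nu_*(\omega_N),\qquad L_{N,\delta}=\frac1N\sum_{k\le N-m}\nu_\delta(N^{-1/\alpha}S_k).$$

The process $\Lambda_N(t)=N^{-1/\alpha}S_{\lfloor Nt\rfloor}$ converges weakly to $\Lambda$ (Skorokhod, 1957) and is independent of $\Upsilon_N$. Hence

$$L_{N,\delta}\to_D\int_0^{1-\delta}\nu_\delta(\Lambda(t))\,dt=\int\nu_\delta(x)L(1-\delta,x)\,dx.$$

The right side tends to $L(1,0)$ as $\delta\to0$.

Fix a bounded $g_0\ge0$ with compact support and $\int g_0(z)\mu_1(z^\dagger)dz=1$. Define $\mathcal L_N=n^{-1}\sum_kg_0(z_k)$. Apply (A.7) and (A.9) to both $(g_N,\xi)$ and $(g_0,1)$, and let $\delta\to0$. This proves (4) for the present $\xi$, and also

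$$(\Lambda_N,\Upsilon_N,\mathcal L_N)\to_D(\Lambda,\Upsilon,\Upsilon L(1,0)).\tag{A.10}$$

*Step 4: general errors.* Martingale convergence gives $u_0=\sum_jD_j$. Let $u_0^J=\sum_{j<J}D_j1\{\|\eta_{-j}\|\le J\}$, and let $u_k^J$ be its shift. By (3) and (A.4), for $k\ge m_0$,

$$\mathbb E\{|g_N(z_k)|\,|u_k-u_k^J|\}\le c_Jv_k\|g_N\|_1,\tag{A.11}$$

where $c_J\to0$ uniformly over $\mathcal U(\psi)$. The terms with $k<m_0$ contribute $o(n)$.

The conditional density of $V$ given any one $\eta_{-j}$ is uniformly bounded, by Lemma A.3. Hence also $\|\mu_{w_0u_0}-\mu_{w_0u_0^J}\|_\infty\to0$ uniformly. Apply Steps 1–3 to $w_ku_k^J$ and let $J\to\infty$. ∎

**Proof of Theorem 4.1.** The smoothing bias is at most $Mh^\gamma$. Apply Theorem 3.1 with $g_N=h^{-p}K\{(\cdot-z)/h\}$ to $\xi_k=1$ and to $\xi_k=u_k$. Since $\mathcal L>0$ a.s., taking the ratio gives the stated limit.

If $d_a\ge q_a-1/\alpha$ for all $a$, no coordinate is tight and the bias is $\mathbb Eu_0=0$. Otherwise take $u_k=\zeta_k$ and a tight coordinate $i$. Then

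$$|\mathbb E(\zeta_0e^{\mathrm itV_i})|=|\varphi'(t)|\prod_{j\ge1}|\varphi(tA_i^\dagger(j))|,$$

which is nonzero for some small $t$. So $\mathbb E(u_0\mid V)$ is not a.s. zero, and $\hat f$ is inconsistent on a nonempty open set. ∎

**Proof of Theorem 4.2.** *Part (i).* All $\beta_i$ exceed $-1$, so Assumption 2.2 holds. If no coordinate is tight, Theorem 4.1 applies. Otherwise we use (6).

*Replacing $\hat w_k$ by $w_k$.* Fix $h\le1$ and $m$. The sequence $b_{-\beta_i-1}$ is summable and is the convolution inverse of $b_{\beta_i+1}$. Also $A_i\to b_{\beta_i+1}$ in $\ell^\alpha$. Thus $\hat\zeta_k-\zeta_k$ is a linear form in the shocks whose coefficients tend to zero in $\ell^\alpha$ as $k,N\to\infty$.

The weight (5) is a bounded Lipschitz function of $2m$ shocks. Hence (A.5), together with the truncation bound (A.11), gives

$$\frac1n\sum_k\mathbb E\{K_k(z)\,|\hat w_k-w_k|\,(1+|u_k|)\}\to0$$

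uniformly over $\mathcal U(\psi)$.

Let $\bar K$ be the integral of $K$ over the coordinates that are not tight. It is bounded and continuous, with $\bar K(0)>0$. Theorem 3.1 gives, uniformly in $f$ and $u$,

$$|\tilde f(z)-f(z)|\le Mh^\gamma+\left|\frac{\mathbb E[w_0u_0\bar K\{(V-z^\dagger)/h\}]}{\mathbb E[w_0\bar K\{(V-z^\dagger)/h\}]}\right|+o_P(1),\tag{A.12}$$

provided the denominator is positive. We show that, as $m\to\infty$, the denominator tends to $\bar K(0)$ and the numerator tends uniformly to zero.

*The tilted law.* Let $P_m$ have density $w_0$ with respect to $P$. Under $P_m$, the $\eta_{-j}$ with $j\notin[m,2m)$ keep their joint law. Given these, the remaining $\eta_{-j}$ are independent. Each has likelihood ratio at most 2, and $\zeta_{-j}$ has conditional mean $\tau_{0,j}$.

The functions $x^{\beta_i}$ have a nonsingular Gram matrix on $(1,2)$. Rescaling coordinate $i$ by $m^{\beta_i}$ therefore gives

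$$\max_{m\le j<2m}\|c_m(j)\|\le Cm^{-1-\min_i\beta_i}\to0.$$

So, with probability tending to one, no clipping occurs. In that event,

$$\sum_{j<m}A^\dagger(j)\zeta_{-j}+\sum_{j=m}^{2m-1}A^\dagger(j)\tau_{0,j}=z^\dagger.$$

Choose $\alpha'\in(1,\alpha)$ with $\alpha'\beta_i<-1$ for all tight $i$. Then $\mathbb E|\zeta_0|^{\alpha'}<\infty$ by (A.1). Independent centered variables satisfy $\mathbb E|\sum X_j|^{\alpha'}\le2\sum\mathbb E|X_j|^{\alpha'}$ (von Bahr and Esseen, 1965). Applying this conditionally shows that $\sum_{j=m}^{2m-1}A^\dagger(j)(\zeta_{-j}-\tau_{0,j})\to0$ in $P_m$-probability. The lags $j\ge2m$ are negligible by (A.1). Hence $V\to z^\dagger$ in $P_m$-probability.

Under $P_m$, the sum $\sum_{j<m}D_j$ has mean zero, while $\sum_{j\ge m}|D_j|$ has mean at most $C\sum_{j\ge m}\psi_j$. The envelope $\sum_j\psi_j(1+\|\eta_{-j}\|)$ of $u_0$ is uniformly integrable under the laws $P_m$, because every marginal likelihood ratio is at most 2. This proves both claims about (A.12).

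Finally, for each integer $l$, take $h=1/l$ and choose $m$ so that the ratio in (A.12) is below $1/l$. Then choose $N_l>N_{l-1}$ so that, for $N\ge N_l$, the $o_P(1)$ term exceeds $1/l$ with probability at most $1/l$. Using these $h$ and $m$ for $N_l\le N<N_{l+1}$ gives uniform consistency.

*Part (ii).* Suppose a linear function $f_1$ has bounded coefficients, equals one at $z=(1,\dots,1)$, and satisfies $f_1(z_k)=\sum_jc_j\zeta_{k-j}$ with $|c_j|\le\psi_j$ for a fixed summable $\psi$. For small $c>0$, the pairs $(f,u_k)=(0,0)$ and $(cf_1,-cf_1(z_k))$ are both admissible. They generate identical data, so $f$ is not estimable. Such an $f_1$ exists in each of three cases.

- If $d_a<q_a-1$, take $f_1(z_k)=\Delta^{q_a}x_k^{(a)}$. By Lemma A.1(a), we may use $\psi_j=C(1+j)^{d_a-q_a}$.
- If $d_a=q_a-1$, take $f_1(z_k)=\{(1-\varrho)+\varrho\Delta\}^{d_a}\Delta x_k^{(a)}$, which equals $\zeta_k$.
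- If $\lambda\ge\lambda_0>0$ along a subsequence, take $f_1(z_k)=\Delta x_k^{(a)}$ for some $a$ with $q_a\ge1$. Then $\psi_j=e^{-\lambda_0j}b_{d_a}(j)$ works.

In the remaining case, Assumption 2.2 holds, $\lambda\to0$, $\bar H>1$, and $n$ is bounded along a subsequence. Along it, (A.2), (A.4) and Lemma A.4 give

$$P\Big(\min_{k\le N}\|z_k-z\|\le\delta\Big)\le m_0Q(\delta)+C\delta^p\le\frac12$$

for a small fixed $\delta$. With probability at least $1/2$, the data cannot distinguish $f=0$ from a fixed bump in $\mathcal H$ supported in that ball.

The same argument proves Remark 4.2. Let $v_m^{(1)}$ and $v_m^{(2)}$ be the univariate versions of $v_m$. By independence, the joint density of the two levels at time $m\ge m_0$ is at most $Cv_m^{(1)}v_m^{(2)}$. Moreover,

$$\sum_{m\le N}v_m^{(1)}v_m^{(2)}\le C+C\lambda^{d_1+d_2}\sum_{m\le N}m^{-2/\alpha}.$$

*Part (iii).* If $d_a>q_a-1$ for all $a$, then either hypothesis of (iii) gives $\bar H>1$. If $N\lambda$ is bounded along a subsequence, then $n\le CN^{1-\bar H}\to0$ along it. Hence $n\to\infty$ implies $N\lambda\to\infty$. Parts (i) and (ii) now give the equivalence. ∎

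**Proof of Theorem 4.3.** For $m\ge1/\lambda$, Lemma A.1(a) gives

$$\sup_j|A(j)|_m^*\le C\max_i\frac{1\vee\lambda^{-\beta_i}}{s_i(N)}\to0,\tag{A.13}$$

because no coordinate is tight. Thus $\sup_{m\ge1/\lambda}\rho_m\to0$.

The dyadic sum of $(mv_m)^{1/2}$ over $1/\lambda\le m\le N$ is $O(n^{1/2})$. Over $m<1/\lambda$, it is $O(1)$, $O(\log(1/\lambda))$ or $o(n^{1/2})$ according as $\bar H>1$, $\bar H=1$ or $\bar H<1$. Hence $B_N^2=o(n)$.

The normalized smoothing bias is $O_P\{(nh^p)^{1/2}h^\gamma\}=o_P(1)$. Theorem 3.1 gives $\sum_kK_k(z)=nh^p\{\mathcal L_N+o_P(1)\}$. Proposition A.2(i) now gives the normal limit, and Proposition A.2(iii) gives $\hat\sigma^2\to_P\sigma^2$.

For Remark 4.3 with $p=1$, we have $v_m\le Cm^{-1/2}$, and $|A(j)|_m^*\le Cm^{-1/2}$ for $j<m$. So $B_N\le C+C\sum_jj^{1/4}\psi_j$. With $p\ge2$ and $H_*>0$, we have $\bar H>1$, and (A.13) gives $B_N\le C\{1+n^{1/2}\lambda^{\min(H_*,1/4)}\}$. ∎

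**Proof of Theorem 5.1.** *Part (i).* Put $Z_N(z)=(nh^p)^{-1/2}\sum_kK_k(z)u_k$. By (A.6) and the condition on $\hat\theta$, replacing $u_k$ by $\hat u_k$ changes $Z_N$ by $o_P(1)$, both pointwise and in $L^2(\pi)$. The limit of $T_N^\circ$ then follows from Proposition A.2(i) and (iii).

For $c>0$, let $\Phi_c(x)=\mathbb E\{(x\mathcal N^2\sigma^2\int K^2)\wedge c\}$, where $\mathcal N$ is standard normal. Put

$$X_N(z)=\{Z_N(z)^2\wedge c\}-\Phi_c(\mathcal L_N).$$

By Proposition A.2(i), $\mathbb EX_N(z)X_N(z')\to0$ for $z\ne z'$. Dominated convergence gives $\int X_N\pi\to0$ in $L^2$. Letting $c\to\infty$ and using Proposition A.2(ii), we obtain

$$\int Z_N^2\pi=\sigma^2\Big(\int K^2\Big)\Big(\int\pi\Big)\mathcal L_N+o_P(1).$$

*Part (ii).* Theorem 3.1 and dominated convergence give $(nh^p)^{-1}\sum_kK_k(\cdot)-\mathcal L_N\to_P0$ in $L^1(\pi)$. The functions $f-f_\theta$ are locally bounded and equicontinuous. Therefore

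$$\int\Big|\frac1{nh^p}\sum_kK_k(z)\hat u_k\Big|\pi(z)\,dz\ge\mathcal L_N\inf_\theta\int|f-f_\theta|\pi-o_P(1).$$

The Cauchy–Schwarz inequality and $nh^p\to\infty$ complete the proof. ∎

### A.3 Propositions and Their Proofs

Assumptions 2.1–2.3 and 4.1 hold throughout this section.

**Proposition A.1.** Let $g$ be bounded and integrable, and put $Y_k=g(z_k)u_k$. Then

$$\Big\|\sum_{k=m_0}^N\mathbb E_{k-m_0}Y_k\Big\|_2\le Cn^{1/2}B_N\|g\|_1,\qquad\Big\|\sum_{k=m_0}^N(Y_k-\mathbb E_{k-m_0}Y_k)\Big\|_2\le Cn^{1/2}\|g\|_2.$$

*Proof.* Minkowski's inequality and (A.4) give $\mathbb EY_k^2\le Cv_k\|g\|_2^2$. The second bound follows, since summands at least $m_0$ apart are orthogonal.

For the first bound, we claim that

$$\|\mathbb E_{k-m}Y_k\|_2\le C\|g\|_1(v_kv_m)^{1/2}\rho_m\qquad(m_0\le m\le k).\tag{A.14}$$

Consider the term $\boldsymbol\psi_j'\epsilon_{k-j}$ of $u_k$. Let $\mathcal C_1$ and $\mathcal C_2$ be the classes modulo 3 that do not contain $j$. Write

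$$z_k=\Sigma^{\mathcal C_1}_{k,m}+A(j)\zeta_{k-j}1\{j<m\}+X,\qquad\bar g(x)=\mathbb Eg(x+\Sigma^{\mathcal C_1}_{k,m}).$$

The vector $X$ contains the independent summand $\Sigma^{\mathcal C_2}_{k,k}$. Its density is therefore at most $Cv_k$, even given $\eta_{k-j}$.

If $j\ge m$, integrate out the shocks in $\Sigma^{\mathcal C_1}_{k,m}$. This leaves $\bar g(X)\boldsymbol\psi_j'\epsilon_{k-j}$, whose $L^2$ norm is at most

$$C\psi_jv_k^{1/2}\|\bar g\|_2\le C\psi_j\|g\|_1(v_kv_m)^{1/2}.$$

If $j<m$, integrate out $\eta_{k-j}$ as well. Since $\mathbb E\epsilon_0=0$, this leaves the function

$$x\mapsto\mathbb E\big[\boldsymbol\psi_j'\epsilon_0\{\bar g(x+A(j)\zeta_0)-\bar g(x)\}\big]$$

evaluated at $X$. By Minkowski's inequality and Lemma A.3, its $L^2$ norm is at most

$$C\psi_j\|g\|_1(v_kv_m)^{1/2}\,\mathbb E\big\{\|\epsilon_0\|\,(1\wedge|A(j)|_m^*|\zeta_0|)\big\}.$$

By the Cauchy–Schwarz inequality and (A.1), the last expectation is at most $C(1\wedge|A(j)|_m^*)^{\alpha/2}$. In both cases we have conditioned on a $\sigma$-field containing $\mathcal F_{k-m}$. Summing over $j$ proves (A.14).

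Now telescope $\mathbb E_{k-m_0}Y_k$ over powers of two, ending at the largest one not exceeding $k$. For each such $m$, the terms $(\mathbb E_{k-m}-\mathbb E_{k-2m})Y_k$, $k\ge2m$, are orthogonal when at least $m$ apart. By (A.14) and Lemma A.4, their sum has norm at most $C\|g\|_1(nmv_m)^{1/2}\rho_m$.

The terminal terms $\mathbb E_{k-m}Y_k$, $m\le k<2m$, have total norm at most $C\|g\|_1mv_m\rho_m$. This obeys the same bound, because $mv_m\le\sum_{l\le m}v_l\le Cn$. Summing over $m$ completes the proof. ∎

**Proposition A.2.** Let (7) hold, and put $Z_N(z)=(nh^p)^{-1/2}\sum_kK_k(z)u_k$.

(i) For distinct $z^1,\dots,z^G$, jointly with $\mathcal L_N\to_D\mathcal L$,

$$(Z_N(z^l))_{l\le G}\to_D\Big(\sigma^2\mathcal L\int K^2\Big)^{1/2}(\mathcal N_l)_{l\le G},$$

where the $\mathcal N_l$ are independent standard normals, independent of $\mathcal L$.

(ii) $\lim_{c\to\infty}\limsup_N\sup_z\mathbb E\{Z_N(z)^2-c\}_+=0$.

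(iii) For $b=1,2$, $(nh^p)^{-1}\sum_kK_k(z)^bu_k^2=\sigma^2\mathcal L_N\int K^b+o_P(1)$.

*Proof.* Let $\xi_k=\sum_{j<J}\boldsymbol\psi_j'\epsilon_{k-j}1\{\|\epsilon_{k-j}\|\le J\}$. By Minkowski's inequality and (A.4),

$$\mathbb E\{K_k(z)(u_k-\xi_k)^2\}\le c_J^2h^pv_k\qquad(k\ge m_0),\tag{A.15}$$

where $c_J\to0$. Theorem 3.1 applied to $\xi_k^2$ now gives (iii).

*Martingale approximation.* Put $Y_k=K_k(z)u_k$. By (A.2), $(\mathbb E_{k-1}Y_k)^2\le Q(h)\mathbb E_{k-1}Y_k^2$. So $\sum_{k\ge m_0}(\mathbb E_{k-1}-\mathbb E_{k-m_0})Y_k$ has second moment $O\{Q(h)nh^p\}$. By Proposition A.1, $\sum_{k\ge m_0}\mathbb E_{k-m_0}Y_k$ has second moment $O(nh^{2p}B_N^2)$. Both are $o(nh^p)$ by (7), and the terms with $k<m_0$ are negligible. With (A.15), this yields

$$\limsup_N\sup_z\|Z_N(z)-M_N(z)\|_2\le Cc_J,\tag{A.16}$$

where

$$M_N(z)=(nh^p)^{-1/2}\sum_k\{K_k(z)\xi_k-\mathbb E_{k-1}K_k(z)\xi_k\}.$$

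Fix $J$. The increments of $M_N(z)$ are bounded by $C(nh^p)^{-1/2}$. Also

$$\sum_k\{K_k(z)^2\xi_k^2-\mathbb E_{k-1}K_k(z)^2\xi_k^2\}$$

is a martingale with variance $O(nh^p)$. By (A.6), the conditional variance of $M_N(z)$ is therefore bounded in $L^2$. Burkholder's inequality gives $\sup_z\mathbb EM_N(z)^4\le C_J$, and (ii) follows from (A.16).

*Mixed normality.* Let $X_k$ be the increments of $\sum_lc_lM_N(z^l)$, and put $\langle X\rangle_k=\sum_{s\le k}\mathbb E_{s-1}X_s^2$. The kernels at distinct points eventually have disjoint supports. The preceding bounds and Theorem 3.1 give

$$\langle X\rangle_N=s^2\mathcal L_N+o_P(1),\qquad s^2=\Big(\sum_lc_l^2\Big)\mathbb E\xi_0^2\int K^2.$$

This variance converges only in distribution, as in Wang (2014). We use the classical device of dividing by conditional characteristic functions.

Fix $c>0$, a real $t$ and a step function $\vartheta$ on $[0,1]$. Put

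$$\tilde X_k=X_k1\{\langle X\rangle_k\le c\},\qquad\vartheta_k=N^{-1/\alpha}\vartheta(k/N),\qquad\chi_k=\mathbb E_{k-1}e^{it\tilde X_k+i\vartheta_k\zeta_k}.$$

Then

$$\chi_k-1=\{\varphi(\vartheta_k)-1\}+\mathbb E_{k-1}(e^{it\tilde X_k}-1)+\mathbb E_{k-1}(e^{it\tilde X_k}-1)(e^{i\vartheta_k\zeta_k}-1).$$

The Cauchy–Schwarz inequality gives $|\chi_k-1|\le C(N^{-1}+\mathbb E_{k-1}\tilde X_k^2)$. So $|\prod_k\chi_k|$ is bounded below by a positive constant for large $N$.

By (A.4), the moduli of the cross terms have total expectation at most $CN^{-1/\alpha}(nh^p)^{1/2}$. This tends to zero because $n\le N$ and $h\to0$. Hence

$$\prod_k\chi_k=\exp\{-t^2(s^2\mathcal L_N\wedge c)/2\}\,\mathbb Ee^{i\int\vartheta\,d\Lambda}+o_P(1).$$

Given $\mathcal F_0$, the ratio $\exp\{\sum_k(it\tilde X_k+i\vartheta_k\zeta_k)\}/\prod_k\chi_k$ has mean one. Let $\tilde M$ be any subsequential limit of $\sum_k\tilde X_k$, taken jointly with (A.10). For every bounded continuous $F$, it follows that

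$$\mathbb E\Big[F(\Upsilon)e^{i\int\vartheta\,d\Lambda}\Big\{e^{it\tilde M+t^2(s^2\mathcal L\wedge c)/2}-1\Big\}\Big]=0.$$

Here $F$ and $\vartheta$ are arbitrary, and $\mathcal L$ is a function of $(\Upsilon,\Lambda)$. Thus, given $(\Upsilon,\Lambda)$, the variable $\tilde M$ is centered normal with variance $s^2\mathcal L\wedge c$. Let $c\to\infty$, and then let $J\to\infty$ using (A.16). The Cramér–Wold device gives (i). ∎
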